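\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\tA}{\widetilde{\mathcal A}}
\newcommand{\tQ}{\widetilde{\mathcal Q}}
\newcommand{\Mred}{\widetilde{\mathcal M}_{\mathrm{red}}}
\newcommand{\Mopt}{\widetilde{\mathcal M}_{\mathrm{opt}}}
\newcommand{\Ru}{\mathcal R_u}
\newcommand{\Ry}{\mathcal R_y}
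\newcommand{\dK}{\delta_{\mathcal K}}
\newcommand{\sK}{\sigma_{\mathcal K}}
\newcommand{\R}{\mathbb R}
\newcommand{\ddt}{\frac{\mathrm d}{\mathrm dt}}
\DeclareMathOperator{\diag}{diag}

\title[Undoing the feedback]{Undoing the feedback: A short proof of the
stabilize-then-optimize condition number estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Preuster, Schiela, Schaller and Stoll bounded the condition number of a
linear-quadratic optimal control problem after a feedback transformation,
assuming that the closed-loop operator is invertible and that the feedback is
dominated by the observation. We prove their estimate, with the same
hypotheses and constants, from the triangle inequality and the
Cauchy--Schwarz inequality in $\R^2$. We also reprove their two theorems on
the Dirichlet wave equation on a bounded domain, controlled and observed on
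the whole domain. Each is reduced to one differential inequality. This
removes the need for semigroup theory and for a result on exponential
stability, and it gives explicit constants.
\end{abstract}

\maketitle

\section{Introduction}
The speed of conjugate gradient methods in optimal control is commonly
estimated through a condition number, and this number depends on how the
control is parametrized. We study this dependence for the problem
\begin{equation}\label{eq:ocp}
 \min_{(x,u)\in\cX\times\cU}\
 \frac12\|\cC x-y_{\mathrm{ref}}\|_{\cY}^2+\frac\alpha2\|u\|_{\cU}^2
 \quad\text{s.t.}\quad \cA x-\cB u=f
\end{equation}
with the following data:
\begin{enumerate}[label=(\roman*)]
\item a real Banach space $\cX$ and real Hilbert spaces $\cU\neq\{0\}$, $\cY$, $\cP$;
\item bounded linear operators $\cA:\cX\to\cP^*$, $\cB:\cU\to\cP^*$ and $\cC:\cX\to\cY$;
\item $y_{\mathrm{ref}}\in\cY$, $f\in\cP^*$ and $\alpha>0$.
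\end{enumerate}
Given a feedback $\cK\in L(\cX,\cU)$, put $\tA=\cA-\cB\cK$. The substitution
$u=\cK x+v$ turns \eqref{eq:ocp} into
\begin{equation}\label{eq:ocp2}
 \min_{(x,v)\in\cX\times\cU}\
 \frac12\|\cC x-y_{\mathrm{ref}}\|_{\cY}^2+\frac\alpha2\|\cK x+v\|_{\cU}^2
 \quad\text{s.t.}\quad \tA x-\cB v=f.
\end{equation}

In predictive control this substitution is known as prestabilization
\cite{RKR}. For finite-dimensional systems in discrete time, the resulting
Hessian was analyzed through its Toeplitz structure in \cite{MKC}. Preuster,
Schiela, Schaller and Stoll \cite{PSSS} treat the general setting above.
Their main result \cite[Propositions~3.3 and~3.5]{PSSS} says that if $\tA$
is invertible and $\|\cK x\|_{\cU}\le\dK\|\cC x\|_{\cY}$ for all $x$, then
the condition number of two standard solvers for \eqref{eq:ocp2} satisfies
\begin{equation}\label{eq:kappa}
 \kappa\le(1+\alpha\dK^2)\Bigl(\frac{\sK^2}{\alpha}+(1+\dK\sK)^2\Bigr),
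 \qquad \sK:=\|\cC\tA^{-1}\cB\|_{\cU\to\cY}.
\end{equation}

The work in proving \eqref{eq:kappa} lies in the lower bound for the Hessian.
The proof in \cite{PSSS}, the only earlier one known to us, expands
$\|\cK x+v\|^2$. It then controls the indefinite mixed term by Young's
inequality, with a weight chosen so that the terms in $\|\cK x\|^2$ cancel.
We undo the substitution instead. In $v=u-\cK x$, each of the two summands is
controlled by one term of the cost, so the lower bound takes a single line,
namely \eqref{eq:line} below. There is no mixed term, no weight to choose and
no cancellation to check. For the upper bound we keep the direct argument of
\cite{PSSS}. Recovering $v$ from the input and the output is a familiar idea
in systems theory, where it appears as the B\'ezout identity of a coprime
factorization \cite{NJB}.

Section~\ref{sec:methods} recalls the two solvers, and
Section~\ref{sec:main} proves \eqref{eq:kappa}. Section~\ref{sec:wave} gives
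direct proofs of the two theorems on the wave equation,
\cite[Theorems~4.8 and~4.9]{PSSS}. We do not revisit the other applications
in \cite{PSSS}, and we use none of the results of that paper.

\section{Iterative methods and their condition numbers}\label{sec:methods}
This section fixes the operators, which are those of
\cite[Section~3]{PSSS}. Let $\tA$ be invertible, and let $\Ru$ and $\Ry$ be
the Riesz maps of $\cU$ and $\cY$. We omit the index of a norm when the space
is clear.

\subsection{Gradient method in the new control}
Eliminating $x$ from \eqref{eq:ocp2} leaves a quadratic functional of $v$
with Hessian
\[
 \Mred=(\cC\tA^{-1}\cB)^*\Ry(\cC\tA^{-1}\cB)
 +\alpha(I+\cK\tA^{-1}\cB)^*\Ru(I+\cK\tA^{-1}\cB).
\]
The condition number $\kappa(\Mred)$ is the ratio of the supremum to the
infimum of $\langle v,\Mred v\rangle/\|v\|^2$ over $v\ne0$.

\subsection{Projected conjugate gradients}
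Alternatively, one solves the optimality system with a constraint
preconditioner \cite{KGW}. The system operator and the preconditioner are
\[
 \Mopt=\begin{bmatrix}
 \cC^*\Ry\cC+\alpha\cK^*\Ru\cK&\alpha\cK^*\Ru&\tA^*\\
 \alpha\Ru\cK&\alpha\Ru&-\cB^*\\
 \tA&-\cB&0\end{bmatrix},
 \qquad
 \tQ=\begin{bmatrix}0&0&\tA^*\\0&\alpha\Ru&-\cB^*\\ \tA&-\cB&0\end{bmatrix}.
\]
Here $\kappa(\Mopt)$ is the corresponding ratio for
$\langle z,\Mopt z\rangle/\langle z,\tQ z\rangle$, taken over all
$z=(x,v,p)\in\cX\times\cU\times\cP$ with $\tA x=\cB v$ and $v\neq0$.

The multiplier $p$ enters both forms only through
$2\langle p,\tA x-\cB v\rangle$. Hence, if $\tA x=\cB v$ and $u=\cK x+v$,
the definitions read
\begin{equation}\label{eq:forms}
 \langle v,\Mred v\rangle=\langle z,\Mopt z\rangle=\|\cC x\|^2+\alpha\|u\|^2,
 \qquad \langle z,\tQ z\rangle=\alpha\|v\|^2 .
\end{equation}

\section{Conditioning of the feedback-transformed problem}\label{sec:main}
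We work under \cite[Assumption~3.2]{PSSS}, except that we also admit $\dK=0$.

\begin{assumption}\label{ass}
The operator $\cK\in L(\cX,\cU)$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\tA=\cA-\cB\cK$ is invertible and $\sK<\infty$.
\item For some $\dK\ge0$, every $x\in\cX$ satisfies $\|\cK x\|\le\dK\|\cC x\|$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, every $v\in\cU$ satisfies
\begin{equation}\label{eq:main}
 \frac{\alpha}{1+\alpha\dK^2}\,\|v\|^2\le\langle v,\Mred v\rangle
 \le\bigl(\sK^2+\alpha(1+\dK\sK)^2\bigr)\|v\|^2,
\end{equation}
and every $z=(x,v,p)$ with $\tA x=\cB v$ satisfies
\begin{equation}\label{eq:ppcg}
 \frac{1}{1+\alpha\dK^2}\,\langle z,\tQ z\rangle\le\langle z,\Mopt z\rangle
 \le\Bigl(\frac{\sK^2}{\alpha}+(1+\dK\sK)^2\Bigr)\langle z,\tQ z\rangle .
\end{equation}
In particular, \eqref{eq:kappa} holds for $\kappa(\Mred)$ and for $\kappa(\Mopt)$.
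\end{theorem}

\begin{proof}
Let $x=\tA^{-1}\cB v$ and $u=\cK x+v$. Since $v=u-\cK x$, the triangle
inequality and Cauchy--Schwarz in $\R^2$ give
\begin{equation}\label{eq:line}
 \|v\|^2\le\bigl(\dK\|\cC x\|+\|u\|\bigr)^2
 \le\bigl(\dK^2+\alpha^{-1}\bigr)\bigl(\|\cC x\|^2+\alpha\|u\|^2\bigr).
\end{equation}
Conversely, $\|\cC x\|\le\sK\|v\|$ and
$\|u\|\le\|v\|+\dK\|\cC x\|\le(1+\dK\sK)\|v\|$. By \eqref{eq:forms}, these
are the lower and upper bounds in \eqref{eq:main} and \eqref{eq:ppcg}.
\end{proof}

If $\cA$ is invertible, the choice $\cK=0$, $\dK=0$ gives the classical
estimate $\kappa\le1+\sigma_0^2/\alpha$ for the untransformed problem; cf.\
\cite[Propositions~2.1 and~2.2]{PSSS}.

\begin{remark}
Both constants in \eqref{eq:main} are attained, for any prescribed
$\alpha>0$, $\dK=\delta\ge0$ and
$\sK=\sigma\ge s:=\alpha\delta/(1+\alpha\delta^2)$. Let all spaces be $\R^2$
and take
\[
 \cC=I,\qquad \cB=\diag(\sigma,s),\qquad \cK=\diag(\delta,-\delta),\qquad
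 \cA=I+\cB\cK .
\]
Then $\cA$ is invertible, $\tA=I$, and $\Mred$ is diagonal with entries
$\sigma^2+\alpha(1+\delta\sigma)^2$ and
$s^2+\alpha(1-\delta s)^2=\alpha/(1+\alpha\delta^2)$.
\end{remark}

\section{Application to hyperbolic PDEs}\label{sec:wave}
We now turn to the wave equation. The proofs in \cite{PSSS} pass to a
first-order system, invoke theorems on the generation and exponential
stability of semigroups, and then estimate Duhamel integrals. We obtain each
bound by differentiating one scalar function. The tools are classical: the
energy is perturbed by a multiple of $(x,\dot x)$, see e.g.\ \cite{HZ}, and
an $L^2$ bound is read off from a dissipation inequality \cite{W}.

Let $\Omega\subset\R^n$ be a bounded domain and let $T>0$. Write
$H=L^2(\Omega)$, with norm $|\cdot|$ and inner product $(\cdot,\cdot)$. Give
$V=H_0^1(\Omega)$ the norm $|\nabla\cdot|$, and let $A=-\Delta:V\to V^*$. The
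only fact about $A$ that we need is that $H$ has an orthonormal basis of
functions $\varphi_j\in V$ with $A\varphi_j=\lambda_j\varphi_j$ and
$0<\lambda_1\le\lambda_2\le\dots\to\infty$ \cite[Theorem~9.31]{B}. Since
$(\nabla w,\nabla\varphi_j)=\lambda_j(w,\varphi_j)$ for $w\in V$, these
functions also form an orthogonal basis of $V$, and
$\lambda_1|w|^2\le|\nabla w|^2$.

As in \cite[Section~4.4]{PSSS}, set $\cU=L^2(0,T;H)$,
$\cY=L^2(0,T;V\times H)$ and $\cP=\cU\times V\times H$, with the Hilbert
product norms and with $\cP^*$ identified with $\cP$. The state space is
\begin{align*}
 \cX&=\{x\in C([0,T];V)\cap C^1([0,T];H):\ \ddot x+Ax\in\cU\},\\
 \|x\|_{\cX}&=\max_{[0,T]}|\nabla x|+\max_{[0,T]}|\dot x|+\|\ddot x+Ax\|_{\cU},
\end{align*}
where $\ddot x$ is a $V^*$-valued distribution. The operators
\[
 \cA x=(\ddot x+Ax,\,x(0),\,\dot x(0)),\quad \cB u=(u,0,0),\quad
 \cC x=\begin{bmatrix}x\\ \dot x\end{bmatrix},\quad \cK x=-(x+\dot x)
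\]
are bounded by the choice of norms. With the energy
$e:=|\nabla x|^2+|\dot x|^2$ we have $\|\cC x\|^2=\int_0^Te\,\mathrm dt$.

We compute in the space $\cX_0$ of finite sums $\sum_j\xi_j(t)\varphi_j$ with
$\xi_j\in H^2(0,T)$, where the product rule holds almost everywhere. The
following form of the Galerkin argument carries the estimates over to $\cX$
and yields well-posedness as well. It is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem}
The space $\cX_0$ is dense in $\cX$. Let $\cL$ be $\cA$ or $\tA$, and suppose
that $\max_{[0,T]}e\le c_T\|\cL x\|^2$ for some constant $c_T$ and all
$x\in\cX_0$. Then $\cL:\cX\to\cP$ is an isomorphism.
\end{lemma}

We first treat the equation without feedback.

\begin{theorem}\label{thm:open}
The operator $\cA$ is an isomorphism, and
\[
 \|\cC\cA^{-1}\|_{\cP\to\cY}\le\bigl(T+T^2/2\bigr)^{1/2}\le\max(\sqrt{2T},T).
\]
\end{theorem}

\begin{proof}
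Let $x\in\cX_0$ and $u=\ddot x+Ax$. Then $\dot e=2(u,\dot x)$ and
$e\ge|\dot x|^2$, so
\[
 \ddt\,\frac{e}{1+t}\le\frac{2(u,\dot x)}{1+t}-\frac{|\dot x|^2}{(1+t)^2}\le|u|^2 .
\]
Hence $e(t)\le(1+t)(e(0)+\|u\|^2)=(1+t)\|\cA x\|^2$. Integrate over $[0,T]$
and apply Lemma~\ref{lem}. Finally, $T+T^2/2$ is the mean of $2T$ and $T^2$.
\end{proof}

With the feedback, the horizon disappears from the bound.

\begin{theorem}\label{thm:closed}
Let $c=\frac52(1+\lambda_1^{-1})$. For every $T>0$, the operator
$\tA=\cA-\cB\cK$ is an isomorphism, and
\[
 \|\cC\tA^{-1}\|_{\cP\to\cY}\le\sqrt c,\qquad
 \sK=\|\cC\tA^{-1}\cB\|_{\cU\to\cY}\le\sqrt2 .
\]
\end{theorem}

\begin{proof}
Let $x\in\cX_0$, $g=\ddot x+Ax+x$ and $v=g+\dot x$, so that
$\tA x=(v,x(0),\dot x(0))$. Testing the definition of $g$ with $\dot x$ and
with $x$ gives
\[
 \ddt\bigl(e+|x|^2\bigr)=2(g,\dot x),\qquad
 \ddt(x,\dot x)=2|\dot x|^2-e+(g,x)-|x|^2 .
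\]
Put $W=2(e+|x|^2)+(x,\dot x)$. Since $(g,x)-|x|^2\le\frac14|g|^2\le2|g|^2$,
\[
 \dot W+e\le4(g,\dot x)+2|\dot x|^2+2|g|^2=2|v|^2 .
\]
Moreover $e\le W\le ce$, because $|(x,\dot x)|\le\frac12(e+|x|^2)$ and
$|x|^2\le e/\lambda_1$. Integration yields
\begin{equation}\label{eq:diss}
 e(t)+\int_0^te\,\mathrm ds\le c\,e(0)+2\|v\|^2\le c\,\|\tA x\|^2,
 \qquad 0\le t\le T .
\end{equation}
By Lemma~\ref{lem}, $\tA$ is an isomorphism and \eqref{eq:diss} holds on
$\cX$. Taking $t=T$ gives the first bound. It also gives the second, since
$e(0)=0$ when $\tA x=\cB v$.
\end{proof}

\begin{corollary}
For this wave equation and feedback, and with
$\delta=(1+\lambda_1^{-1})^{1/2}$, every $T>0$ satisfies
\[
 \kappa(\Mred)=\kappa(\Mopt)\le(1+\alpha\delta^2)
 \Bigl(\frac2\alpha+(1+\sqrt2\,\delta)^2\Bigr).
\]
\end{corollary}

\begin{proof}
We have $|x+\dot x|\le\lambda_1^{-1/2}|\nabla x|+|\dot x|\le\delta\sqrt e$.
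Thus Theorem~\ref{thm:main} applies with $\dK=\delta$ and $\sK\le\sqrt2$.
\end{proof}

\begin{remark}
No number below $\sqrt2$ bounds $\sK$ for all $T$. Take
$x=\chi(t)\sin(t\sqrt{\lambda_j+1})\,\varphi_j$, where $\chi$ is smooth,
vanishes near $0$ and equals $1$ on $[1,\infty)$. The initial data vanish,
and $g=0$, $v=\dot x$ for $t\ge1$. Hence
$\|\cC x\|^2/\|v\|^2\to(2\lambda_j+1)/(\lambda_j+1)$ as $T\to\infty$, and this
limit tends to $2$ as $j\to\infty$.
\end{remark}

\appendix
\section{Supplementary proof}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem}]
\emph{Density.} Let $\Pi_N$ be the orthogonal projection of $H$ onto the span
of $\varphi_1,\dots,\varphi_N$. It is also orthogonal in $V$, and $\Pi_N\to I$
strongly in both spaces, hence uniformly on compact sets. Let $x\in\cX$ and
$u=\ddot x+Ax$. The coefficient $\xi_j=(x,\varphi_j)$ satisfies
$\ddot\xi_j+\lambda_j\xi_j=(u,\varphi_j)\in L^2(0,T)$. Therefore
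$x_N:=\Pi_Nx$ lies in $\cX_0$, and $\ddot x_N+Ax_N=\Pi_Nu\to u$ in $\cU$ by
dominated convergence. The sets $x([0,T])\subset V$ and
$\dot x([0,T])\subset H$ are compact, so $x_N\to x$ in $\cX$.

\emph{Invertibility.} The space $\cX$ is complete. Indeed, a Cauchy sequence
$(x_k)$ has a limit $x$ in $C([0,T];V)\cap C^1([0,T];H)$, and the limit of
$\ddot x_k+Ax_k$ in $\cU$ equals $\ddot x+Ax$ as a distribution.

The first component of $\cL x$ differs from $\ddot x+Ax$ by $0$ or by
$x+\dot x$. The hypothesis therefore gives $\|x\|_{\cX}\le C\|\cL x\|$ on
$\cX_0$ for some constant $C$, and by density also on $\cX$. Thus $\cL$ is
injective and has closed range. This range contains every datum that involves
only finitely many $\varphi_j$. For such a datum, the equation consists of
finitely many scalar linear initial value problems with constant coefficients
and right-hand sides in $L^2(0,T)$, and these have solutions in $H^2(0,T)$.
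Such data are dense in $\cP$, so $\cL$ is onto and $\|\cL^{-1}\|\le C$.
\end{proof}

\end{document}
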